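\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Descent Framework for Bootstrapping with Learned Features:\\
Global Convergence of Deep Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Q-learning trains a network by stochastic gradient steps against a frozen copy of itself. Its convergence proofs rely on inner regressions that can be solved, or on a network that is nearly linear or strongly regularized. We prove global convergence from off-policy Markovian data without these devices. The network may be any smooth architecture with a linear output layer, started anywhere, and its features may change freely. Besides coverage and mixing, we require that its gradient features approximate the transition operator to a fixed, coarse accuracy. When transitions have a square-integrable density, connecting the output to finitely many fixed features guarantees this at all parameter values. A finite training time between target updates then makes the averaged error comparable to that of fitting the optimal value function directly on the learned features. The inherent Bellman error leaves no error floor. With a complete set of fixed features the averaged error tends to zero, and one training time works for all architectures. The last iterate also converges when those features represent the optimal value function. A four-state example shows that the required accuracy is sharp up to a constant, and the required training time up to a logarithm.
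\end{abstract}

\noindent\textbf{Index Terms---} Deep Q-learning, target networks, feature learning, off-policy learning, Markovian sampling

\section{Introduction}\label{sec:intro}

Deep Q-learning~\cite{mnih} combines bootstrapped targets with off-policy data and a nonlinear approximator. Either of the last two can make temporal-difference (TD) learning diverge~\cite{baird,tvr}. The usual remedy is a \emph{target network}, a copy of the parameters that supplies the targets and is refreshed every $K$ steps. This paper asks whether that remedy provably works for a deep network whose features are being learned, and for how long the target must stay frozen.

The obstacle is that the regression between two refreshes is nonconvex. Analyses of fitted Q-iteration let an oracle solve it~\cite{munos,fan}. Analyses of the gradient updates use linear models~\cite{chen,che,lee}, keep a wide network near its initialization~\cite{cai,xu}, start near the solution~\cite{zhang}, or add noise and regularization to an infinitely wide two-layer network~\cite{yamamoto,settai}. Another line allows general approximators but assumes contraction-type properties of the updates~\cite{asadi,fellows,source}. In particular, van der Werf, Rozada and Marques~\cite{source} obtain finite-time bounds for i.i.d.\ samples when the inner map is a global contraction in parameter space. The frozen loss then has only one critical point, which excludes ordinary networks with interchangeable hidden units. Section~\ref{sec:discussion} gives a detailed comparison.

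We show that \emph{the inner regression never has to be solved}. It suffices that gradient steps decrease it and that the network is linear in its output weights. The contributions are as follows.

\smallskip
\noindent\textbf{C1)} A finite-time, high-probability bound for off-policy Q-learning with a target network and Markovian samples. It holds at any depth, width and initialization, without projection or regularization (Theorem~\ref{thm:main}).

\noindent\textbf{C2)} Global convergence for every smooth network with a skip connection to complete fixed features, on general state spaces with a transition density. The required training time per target does not depend on the network (Corollary~\ref{cor:global}).

\noindent\textbf{C3)} A lower bound that matches the stability condition up to a logarithm (Proposition~\ref{prop:sharp}).

\smallskip
Section~\ref{sec:main} states and proves the convergence results. Section~\ref{sec:example} gives the lower bound.

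\section{Convergence results via descent}\label{sec:main}

Two difficulties prevent a contraction argument for the inner loop.

\smallskip
\noindent\textit{a)} The inner loop may stall at a poor critical point. Even for a linear model with infinitely many bounded features, the feature covariance has no spectral gap, so no finite number of steps reduces every residual by a fixed factor.

\noindent\textit{b)} The residual left by one inner loop enters the next target. Off-policy sampling can amplify it, while the moving features keep changing the geometry in which it is fitted.

\smallskip
\noindent We handle both by tracking two quantities together: the frozen-target loss, and the distance from the output weights to a comparator.

\smallskip\noindent\textbf{Notation and scheme.}
Consider a Markov decision process (MDP) with a standard Borel state space, finitely many actions and discount factor $\gamma\in(0,1)$. A pair $x=(s,a)$ produces $(r,s')\sim P(\cdot\mid x)$ with $|r|\le1$. For a function $v$ of the state, let $(Pv)(x)=\E[v(s')\mid x]$. The Bellman operator is $(\T Q)(x)=\E[r+\gamma\max_{a'}Q(s',a')\mid x]$, and $Q^\star$ is its bounded fixed point. We write $\|\cdot\|$ for the norm on parameters and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. All functions are measurable, and functions of $s$ are also regarded as functions of $x$.

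The network is
\begin{equation}\label{eq:net}
 Q_w(x)=\ip{c}{\psi(x;h)},\qquad w=(c,h).
\end{equation}
The hidden weights $h$ are finite dimensional, and the output weights $c$ lie in a Euclidean space or in $\ell^2$. For a transition $\xi=(x,r,s')$ and a target $\theta$, the semi-gradient is
\[
 G(\theta,w,\xi)=\Bigl(Q_w(x)-r-\gamma\max_{a'}Q_\theta(s',a')\Bigr)\nabla Q_w(x).
\]
Start from any $\theta_0=(c_0,h_0)$. In each period $0\le t<\bar n$, where $\bar n\le\infty$, set $w_{t,0}=\theta_t$ and
\begin{equation}\label{eq:scheme}
 w_{t,k+1}=w_{t,k}-\alpha_t\,G(\theta_t,w_{t,k},\xi_{t,k})\quad(0\le k<K_t),
 \qquad \theta_{t+1}=w_{t,K_t}.
\end{equation}
All layers share one step size. With a single action, \eqref{eq:scheme} is TD learning with a frozen target.

We hold the \emph{training time per target}, $\tau=\alpha_tK_t$, fixed. Increasing $K_t$ at fixed $\tau$ reduces noise and discretization error, but it does not run the inner regression for longer.

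\smallskip\noindent\textbf{Assumptions.}
The first two assumptions are standard conditions on the data and on smoothness.

\begin{assumption}[Mixing and coverage]\label{as:data}
At each refresh, a Markov kernel $\Gamma$ on transitions is selected from a fixed family, as a function of the past. Given the past, each sample of that period has law $\Gamma(\xi,\cdot)$, where $\xi$ is the preceding sample. Each kernel has an invariant law $\mu\otimes P$, and
\[
 \sum_{i\ge1}\sup_\xi\|\Gamma^i(\xi,\cdot)-\mu\otimes P\|_1\le M,
\]
where $\|\cdot\|_1$ is the total variation norm. We call $\mu$ a sampling law, and write $\mu_t$ for the one used in period $t$.

Let $\mathcal D$ contain the laws of $(s_i,a_i)$, $i\ge0$, obtained by drawing $s_0$ from the state marginal of a sampling law and following any sequence of Markov policies. Then $\nu\le D^2\mu$ for every $\nu\in\mathcal D$ and every sampling law $\mu$.
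\end{assumption}

The second part is concentrability~\cite{munos,chenjiang}. Independent samples have $M=0$. We measure errors in the norm $\|f\|_*=\sup_{\nu\in\mathcal D}\|f\|_\nu$, which satisfies $\|f\|_\mu\le\|f\|_*\le D\|f\|_\mu$. For bounded $Q$ and $v=\max_aQ-\max_aQ^\star$,
\begin{equation}\label{eq:bellman}
 \T Q-Q^\star=\gamma Pv,\qquad \|Pv\|_*\le\|v\|_*\le\|Q-Q^\star\|_*.
\end{equation}
The first inequality follows from Jensen's inequality and one further transition. The second follows by letting the last policy maximize $|Q-Q^\star|$.

\begin{assumption}[Smoothness]\label{as:smooth}
The map $h\mapsto\psi(x;h)$ is twice continuously differentiable. On bounded sets of $h$, it and its first two derivatives are bounded uniformly in $x$.
\end{assumption}

This covers networks of any depth with bounded inputs and smooth activations such as tanh, GELU or SiLU. The last assumption takes the place of inner contraction.

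\begin{assumption}[Coarse expressivity]\label{as:coarse}
There are $B,\varepsilon\ge0$ such that, for every $w$, every sampling law $\mu$ and every bounded function $v$ of the state, some parameter direction $d$ satisfies
\begin{equation}\label{eq:coarse}
 \|d\|\le B\|v\|_*,\qquad \|Pv-\ip{d}{\nabla Q_w}\|_\mu\le\varepsilon\|v\|_*.
\end{equation}
\end{assumption}

This condition does not involve the rewards. We will need it for a single value of $\varepsilon$, of order $(1-\gamma)/D$, however small the desired final error is.

\subsection{Particularization to networks with a skip connection}

Suppose the output layer sees fixed features $\phi=(\phi_1,\phi_2,\dots)$ alongside the learned ones:
\begin{equation}\label{eq:skip}
 Q_w(x)=\ip{c^{(1)}}{\phi(x)}+\ip{c^{(2)}}{\tilde\psi(x;h)}.
\end{equation}
This is the ``wide and deep'' architecture~\cite{cheng}. Fix one sampling law $\mu$, with state marginal $\mu_S$. Call $\phi$ \emph{complete} if $\sup_x\sum_i\phi_i(x)^2<\infty$ and its span is dense in $L^2(\mu)$. Fourier features on a cube, with nonzero square-summable weights and one copy per action, are an example.

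\begin{proposition}\label{prop:skip}
Suppose Assumption~\ref{as:data} holds, $\phi$ is complete, and the next state has a density $p(s'\mid x)$ with respect to $\mu_S$ such that $p\in L^2(\mu\otimes\mu_S)$. For every $\varepsilon>0$ there are finite $B$ and $m$ such that every network \eqref{eq:skip} satisfies Assumption~\ref{as:coarse}, even if only $\phi_1,\dots,\phi_m$ are kept. Neither $B$ nor $m$ depends on $\tilde\psi$.
\end{proposition}

\begin{proof}
The operator $P:L^2(\mu_S)\to L^2(\mu)$ is Hilbert--Schmidt, so it maps the unit ball to a totally bounded set. Cover this set by finitely many balls of radius $\varepsilon/D$ whose centers $\ip{d_i}{\phi}$ are finite linear combinations of features. Let $B=\max_i\|d_i\|$, and let $m$ be the largest feature index used.

If $\|v\|_*=0$, take $d=0$. Otherwise $v/\|v\|_*$ lies in the unit ball. Take $d$ equal to $\|v\|_*d_i$ on $c^{(1)}$, for the appropriate $i$, and zero elsewhere. Then \eqref{eq:coarse} holds for every sampling law $\mu'$, because $\|\cdot\|_{\mu'}\le D\|\cdot\|_\mu$.
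\end{proof}

For a concrete case, let the transition density with respect to some probability measure lie in $[p_-,p_+]\subset(0,\infty)$. Let the data be a single trajectory of a policy that is greedy for the target network, mixed with exploration that gives each action probability at least $\pi_->0$. Doeblin's condition gives $M<\infty$, coverage holds with $D^2=p_+/(p_-\pi_-)$, and Proposition~\ref{prop:skip} applies.

\subsection{Main result}

Define
\[
 e_t=\|Q_{\theta_t}-Q^\star\|_*,\qquad H=\frac{D}{1-\gamma},\qquad \Lambda=\log(1+8H^2).
\]
The bound compares the algorithm with a direct fit of $Q^\star$ on the features met during training. For an output vector $\bar c$, let
\begin{equation}\label{eq:approx}
\begin{aligned}
 a_{t,k}(\bar c)&=\inf_d\Bigl\{\bigl\|Q^\star-\ip{\bar c}{\psi(\cdot;h_{t,k})}-\ip{d}{\nabla Q_{w_{t,k}}}\bigr\|_{\mu_t}^2+\frac{8H^2}{\tau}\|d\|^2\Bigr\},\\
 A_n(\bar c)&=\frac1n\sum_{t<n}\frac1{K_t}\sum_{k<K_t}a_{t,k}(\bar c).
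\end{aligned}
\end{equation}
Taking $d=0$ bounds $A_n(\bar c)$ by the mean squared error of the readout $\bar c$. The correction $d$ lets the comparator adapt as the features move.

The step sizes must be small relative to local smoothness constants, which can be fixed before the run. Choose $c^\circ$ such that $A^\circ=\sup_h\|Q^\star-\ip{c^\circ}{\psi(\cdot;h)}\|_*^2$ is finite. The choice $c^\circ=0$ always works, with $A^\circ\le(1-\gamma)^{-2}$. Set
\begin{align*}
 S_t&=80+8e_0^2+24\|c^\circ-c_0\|^2/\tau+36(t+1)A^\circ,\\
 \Omega_t&=\bigl\{(c,h):\ \|c-c^\circ\|^2\le\tau S_t,\ \ \|h-h_0\|^2\le\tau(t+1)\Lambda S_t\bigr\}.
\end{align*}
These convex sets increase with $t$ and contain $\theta_0$. Let $L_t\ge1$ bound $\|c-c_0\|$, $\|G(\theta,w,\xi)\|$ and the Lipschitz constant of $G$ in $w$, over all $\xi$, all $\theta\in\Omega_t$ and all $w$ within distance one of $\Omega_t$. Assumption~\ref{as:smooth} makes $L_t$ finite. The algorithm does not project onto $\Omega_t$; the proof shows that it stays there.

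\begin{theorem}[Error bound for deep Q-learning]\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:coarse} hold, and let $\tau\ge1$ and $\delta\in(0,1)$. Suppose that
\begin{equation}\label{eq:cond}
 \varepsilon^2+\frac{B^2\Lambda}{\tau}\le\frac1{9H^2}
\end{equation}
and
\begin{equation}\label{eq:sigma}
 \sigma:=20(1+M)\,\tau\Bigl(\log\frac2\delta\,\sum_{t<\bar n}\frac{L_t^4}{K_t}\Bigr)^{1/2}\le1 .
\end{equation}
Then, with probability at least $1-\delta$, simultaneously for all integers $1\le n\le\bar n$ and all $\bar c$,
\begin{equation}\label{eq:main}
 \frac1n\sum_{t=1}^ne_t^2\ \le\ 36H^2A_n(\bar c)
 +\frac1n\Bigl(\frac{8e_0^2}{1-\gamma}+\frac{24H^2\|\bar c-c_0\|^2}{\tau}+80H^2\sigma\Bigr).
\end{equation}
\end{theorem}

Condition \eqref{eq:cond} governs stability. It involves neither the size of the network, nor a smallest eigenvalue, nor the final accuracy. Condition \eqref{eq:sigma} governs noise. For constant $L_t$, it bounds the sum of all squared step sizes, which is $\tau^2\sum_t1/K_t$. The misfit $\varepsilon$ does not appear in \eqref{eq:main}, and $\bar c$ may be chosen after the run.

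\begin{proof}
We first bound the accumulated noise. We then derive one inequality from the decrease of the loss and a second from the output layer. Their combination bounds both the error and the iterates. Write
\begin{gather*}
 \ell_t(w)=\tfrac12\|Q_w-\T Q_{\theta_t}\|_{\mu_t}^2,\qquad
 \rho_{t,k}=Q_{w_{t,k}}-\T Q_{\theta_t},\qquad g_{t,k}=\nabla\ell_t(w_{t,k}),\\
 \eta_{t,k}(\xi)=G(\theta_t,w_{t,k},\xi)-g_{t,k},\qquad
 \omega_{t,k}=\frac1{8H^2}+\frac{k+1}{K_t}.
\end{gather*}
We omit indices when they are clear, and a superscript $c$ denotes the output-layer component. The function $\eta$ has mean zero under $\mu_t\otimes P$. Differentiating $\ell_t$, and comparing a sum with an integral, gives
\begin{equation}\label{eq:basic}
 \ip{g}{d}=\bigl\langle\rho,\ip{d}{\nabla Q_w}\bigr\rangle_{\mu_t},\qquad
 \frac1{K_t}\sum_{k<K_t}\frac1{\omega_{t,k}}\le\int_0^1\frac{du}{(8H^2)^{-1}+u}=\Lambda .
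\end{equation}
Also $\omega\le2$. Call a step $(t,k)$ \emph{admissible} if $w_{t',k'}\in\Omega_{t'}$ for this step and all earlier steps $(t',k')$. Admissibility is known before $\xi_{t,k}$ is drawn.

\smallskip\noindent\emph{Step 1: Noise.}
Let $\kappa=(1+M)^2\tau^2\sum_tL_t^4/K_t$. By \eqref{eq:sigma}, $\kappa=\sigma^2/(400\log(2/\delta))\le\sigma/200$. In particular,
\begin{equation}\label{eq:small}
 \alpha_tL_t\le1,\qquad \sum_tK_t\alpha_t^2L_t^3\le\sigma .
\end{equation}
At an admissible step $k$ of period $t$, consider the Hilbert-space-valued function
\[
 F_k(\xi)=\bigl(\omega\ip{g}{\eta(\xi)},\ \ip{c-c_0}{\eta^c(\xi)},\ \eta(\xi)\bigr).
\]
It is determined by the past and has mean zero under $\mu_t\otimes P$. Since $\|g\|\le L$ and $\|\eta\|\le2L$, we have $\sup_\xi\|F_k\|\le5L^2$.

Between consecutive admissible steps of a period, $w$, $g$, $\eta$ and $\omega$ change by at most $\alpha L$, $\alpha L^2$, $2\alpha L^2$ and $\alpha$, respectively. The three components of $F_k$ therefore change by at most $10\alpha L^3$, $4\alpha L^3$ and $2\alpha L^3$. Hence $\sup_\xi\|F_{k+1}-F_k\|\le11\alpha L^3$.

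We use the Poisson-equation decomposition of stochastic approximation~\cite{bmp}. Put $\Psi_k=\sum_{i\ge1}\Gamma^iF_k$. By Assumption~\ref{as:data}, $\|\Psi_k\|\le5ML^2$ and $\|\Psi_{k+1}-\Psi_k\|\le11M\alpha L^3$ everywhere. With $\xi_{-1}$ the sample preceding the period,
\[
 F_k(\xi_k)=\zeta_k+\Psi_k(\xi_{k-1})-\Psi_k(\xi_k),\qquad
 \zeta_k:=F_k(\xi_k)+\Psi_k(\xi_k)-\Psi_k(\xi_{k-1}).
\]
Because $\Gamma(F_k+\Psi_k)=\Psi_k$, the $\zeta_k$ are martingale differences, and $\|\zeta_k\|\le10(1+M)L^2$. Set them to zero at inadmissible steps.

Pinelis's inequality~\cite[Thm.~3.5]{pinelis} states the following. If a martingale in a separable Hilbert space starts at zero and has increments bounded by constants $b_i$, then its norm ever exceeds $u$ with probability at most $2\exp(-u^2/(2\sum_ib_i^2))$. For the increments $\alpha_t\zeta_{t,k}$ we may take $\sum_i b_i^2=100\kappa$. With probability at least $1-\delta$, all their partial sums thus have norm at most $\sigma/\sqrt2$.

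The remaining terms telescope. Over any admissible initial segment of a period, their sum multiplied by $\alpha$ has norm at most
\[
 \alpha\,(10ML^2+11MK\alpha L^3)\le21M\tau^2L^3/K .
\]
Over all periods, this contributes at most $21\kappa\le\sigma/9$. So, with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
 \Bigl\|\sum\alpha_tF_{t,k}(\xi_{t,k})\Bigr\|\le\sigma
 \quad\text{for every initial segment of admissible steps.}
\end{equation}
The rest of the proof is deterministic on this event.

\smallskip\noindent\emph{Step 2: Decrease of the loss.}
Fix a nonempty initial segment of admissible steps. Let $j$ be the number of periods it completes, and let $(c^+,h^+)$ be the parameter after its last step. Write $[f]=\sum f_{t,k}/K_t$, with the sum taken over the segment. Define
\begin{gather*}
 X^2=\bigl[\|\rho\|_\mu^2\bigr],\qquad Y^2=\tau\bigl[\omega\|g\|^2\bigr],\qquad
 Z^2=\sum_{t<j}\|\rho_{t,K_t}\|_{\mu_t}^2,\\
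 U^2=\frac1{H^2}\sum_{t=0}^je_t^2,\qquad I=\frac{e_0^2}{(1-\gamma)H^2}.
\end{gather*}
By \eqref{eq:small}, each step has length at most one, so $\nabla\ell_t$ is $L_t$-Lipschitz along it. With $l_k=\ell_t(w_{t,k})$, this gives
\[
 l_{k+1}-l_k+\alpha\|g\|^2\le-\alpha\ip{g}{\eta}+\tfrac12\alpha^2L^3 .
\]
Multiply by $\omega_k$ and sum. Over the first $i$ steps of a period, summation by parts yields
\[
 \sum_{k<i}\omega_k(l_{k+1}-l_k)=\omega_{i-1}l_i-\frac{l_0}{8H^2}-\frac1K\sum_{k<i}l_k .
\]
Here $l_0\le2e_t^2$ by \eqref{eq:bellman}. For a complete period $\omega_{K-1}\ge1$, and for an incomplete one we discard the nonnegative term $\omega_{i-1}l_i$. Adding the periods and using \eqref{eq:small} and \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:descent}
 Z^2+2Y^2\le X^2+\tfrac12U^2+4\sigma .
\end{equation}

Next, $Q_{\theta_{t+1}}=\T Q_{\theta_t}+\rho_{t,K_t}$, so \eqref{eq:bellman} gives $e_{t+1}\le\gamma e_t+(1-\gamma)H\|\rho_{t,K_t}\|_{\mu_t}$. By convexity of the square,
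\[
 e_{t+1}^2\le\gamma e_t^2+(1-\gamma)H^2\|\rho_{t,K_t}\|_{\mu_t}^2 .
\]
Summing over $t<j$ shows that $U^2\le I+Z^2$. Together with \eqref{eq:descent}, this gives $U^2+4Y^2\le2X^2+2I+8\sigma$. Setting $W^2=X^2+Y^2$ and $V^2=U^2+4W^2$, we conclude that
\begin{equation}\label{eq:first}
 V^2\le6X^2+2I+8\sigma .
\end{equation}
Both the errors and the gradients are now controlled by the average residual $X$.

\smallskip\noindent\emph{Step 3: The output layer.}
For any $\bar c$, one step changes $\|c-\bar c\|^2$ by $-2\alpha\ip{g^c+\eta^c}{c-\bar c}+\alpha^2\|G^c\|^2$. In the noise term, split $c-\bar c=(c-c_0)+(c_0-\bar c)$. Then \eqref{eq:small} and \eqref{eq:noise} give
\begin{equation}\label{eq:energy}
 \|c^+-\bar c\|^2+2\tau\bigl[\ip{g^c}{c-\bar c}\bigr]
 \le\|c_0-\bar c\|^2+2\sigma\|c_0-\bar c\|+3\sigma
 \le2\|c_0-\bar c\|^2+4\sigma .
\end{equation}
The network is linear in $c$. Therefore, at every value of the hidden weights,
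\begin{equation}\label{eq:split}
\begin{aligned}
 \ip{g^c}{c-\bar c}&=\bigl\langle\rho,Q_w-\ip{\bar c}{\psi}\bigr\rangle_\mu\\
 &=\|\rho\|_\mu^2+\ip{\rho}{\T Q_{\theta_t}-Q^\star}_\mu
 +\bigl\langle\rho,Q^\star-\ip{\bar c}{\psi}\bigr\rangle_\mu .
\end{aligned}
\end{equation}
For any function $f$ and direction $d$, \eqref{eq:basic} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
 |\ip{\rho}{f}_\mu|\le\bigl(\|\rho\|_\mu^2+\tau\omega\|g\|^2\bigr)^{1/2}
 \Bigl(\|f-\ip{d}{\nabla Q_w}\|_\mu^2+\frac{\|d\|^2}{\tau\omega}\Bigr)^{1/2}.
\end{equation}

Take $f=\T Q_{\theta_t}-Q^\star$. By \eqref{eq:bellman} and \eqref{eq:coarse}, the square of the last factor can be made at most $(\varepsilon^2+B^2/(\tau\omega))e_t^2$. Applying Cauchy--Schwarz across the steps, and then \eqref{eq:basic} and \eqref{eq:cond}, we get
\[
 \bigl[|\ip{\rho}{\T Q_{\theta_t}-Q^\star}_\mu|\bigr]
 \le W\,HU\Bigl(\varepsilon^2+\frac{B^2\Lambda}{\tau}\Bigr)^{1/2}\le\frac{WU}3 .
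\]
Now take $f=Q^\star-\ip{\bar c}{\psi}$ and use $1/\omega\le8H^2$. The same argument bounds the sum of the last term of \eqref{eq:split} by $W\sqrt{\mathcal A}$ in absolute value, where $\mathcal A=[a(\bar c)]$. Substituting in \eqref{eq:energy} and using $\tau\ge1$,
\begin{equation}\label{eq:second}
 X^2+\frac{\|c^+-\bar c\|^2}{2\tau}\le\frac{\|c_0-\bar c\|^2}{\tau}+2\sigma+\frac{WU}3+W\sqrt{\mathcal A}.
\end{equation}

\smallskip\noindent\emph{Step 4: Combination.}
Add six times \eqref{eq:second} to \eqref{eq:first}. Since $2WU\le V^2/2$ and $6W\sqrt{\mathcal A}\le V^2/4+9\mathcal A$, the result is
\begin{equation}\label{eq:master}
 V^2+\frac{12\|c^+-\bar c\|^2}{\tau}\le8I+80\sigma+\frac{24\|c_0-\bar c\|^2}{\tau}+36\mathcal A .
\end{equation}
It remains to show that every step is admissible. The first one is. Suppose an admissible segment ends in period $t$, and take $\bar c=c^\circ$. Then $\mathcal A\le(t+1)A^\circ$ and $I\le e_0^2$, so the right side of \eqref{eq:master} is at most $S_t$. Hence $\|c^+-c^\circ\|^2\le\tau S_t$ and $Y^2\le S_t/4$. By \eqref{eq:noise}, Cauchy--Schwarz and \eqref{eq:basic},
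\[
 \|h^+-h_0\|\le\tau\bigl[\|g\|\bigr]+\sigma\le Y\sqrt{\tau(t+1)\Lambda}+1\le\sqrt{\tau(t+1)\Lambda S_t},
\]
where the last inequality uses $S_t\ge80$. Thus $(c^+,h^+)\in\Omega_t\subseteq\Omega_{t+1}$, and the next step is admissible.

By induction, \eqref{eq:master} holds for all initial segments and all $\bar c$. For the first $n$ periods we have $\mathcal A=nA_n(\bar c)$ and $\sum_{t=0}^ne_t^2=H^2U^2\le H^2V^2$. This proves \eqref{eq:main}.
\end{proof}

\begin{corollary}[Global convergence]\label{cor:global}
Under the hypotheses of Proposition~\ref{prop:skip}, there is a finite $\tau_0$, depending only on the MDP, the sampling laws and $\phi$, with the following property. Take any $\tau\ge\tau_0$, any network \eqref{eq:skip} satisfying Assumption~\ref{as:smooth}, any $\theta_0$ and any $\delta\in(0,1)$. Each statement below holds with probability at least $1-\delta$.
\begin{enumerate}
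\item[(i)] For a deterministic schedule $\alpha_t=\tau/K_t$ that decreases fast enough, $\frac1n\sum_{t=1}^ne_t^2\to0$.
\item[(ii)] If $Q^\star=\ip{c^\star}{\phi}$ for some $c^\star\in\ell^2$, then for the same schedule $\sum_te_t^2<\infty$. In particular, $\|Q_{\theta_t}-Q^\star\|_*\to0$.
\item[(iii)] If, in addition, $\tilde\psi$ and its first two derivatives are globally bounded, then $n$ periods of a suitable constant length $K=\Theta(n)$ give $\frac1n\sum_{t=1}^ne_t^2=O(N^{-1/2})$, where $N=nK$ is the number of samples.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:skip} with $\varepsilon^2=1/(18H^2)$, and set $\tau_0=\max\{1,18B^2H^2\Lambda\}$. Then \eqref{eq:cond} holds. For (i) and (ii), choose any $K_t$ satisfying \eqref{eq:sigma} with $\bar n=\infty$. If $\bar c=(u,0)$, then $A_n(\bar c)\le\|Q^\star-\ip{u}{\phi}\|_*^2$ for all $n$. Completeness makes this arbitrarily small, which proves (i). Taking $u=c^\star$ makes it zero, which proves (ii).

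For (iii), take $c^\circ=(c^\star,0)$. Then $A^\circ=0$ and $L_t$ can be chosen independent of $t$. With $\bar n=n$, condition \eqref{eq:sigma} reads $K\ge Cn$ for a constant $C$, and \eqref{eq:main} is $O(1/n)=O(N^{-1/2})$.
\end{proof}

For the usual smooth multilayer networks, $\tilde\psi$ and its derivatives grow at most polynomially in $\|h\|$. Then $L_t$ is polynomial in $t$, and polynomially decreasing step sizes suffice in (i) and (ii).

\subsection{Discussion}\label{sec:discussion}

The proof identifies what freezing the target accomplishes. During a period the loss is a fixed function, so its decrease forces the average gradient to be small relative to the residual. The residual may stay large, but it becomes nearly orthogonal to the functions $Pv$ through which errors are bootstrapped. This weakens the bootstrap term in \eqref{eq:split} enough for the output layer to act as in supervised regression on $Q^\star$.

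The event \eqref{eq:noise} does not depend on Assumption~\ref{as:coarse}, and \eqref{eq:coarse} is used only at the visited iterates. So for a smooth network with no skip connection, \eqref{eq:main} remains valid for as long as \eqref{eq:coarse} holds along the run.

The frameworks of~\cite{asadi,fellows,source} assume curvature, Jacobian or contraction conditions on the updates, and~\cite{dorazio} requires each inner loop to reduce its optimality gap by a fixed factor. Theorem~\ref{thm:main} needs none of these. It also treats the Markovian samples that~\cite{source} leaves open. Unlike~\cite{source}, it uses the gradient structure of the inner step.

For linear models, stabilization by long periods is known~\cite{chen,che,lee}. The period given in~\cite{che} scales with the inverse of the smallest eigenvalue of a finite Gram matrix. No such eigenvalue is available for complete features on a continuous state space, whereas $\tau_0$ is finite there. The bounds of~\cite{munos,fan,chen} contain the inherent Bellman error, the worst-case error of fitting a Bellman target, as an additive term. In Theorem~\ref{thm:main} only $Q^\star$ has to be approximated finely.

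For networks trained by gradient steps, the Q-learning results of~\cite{cai,xu} need large width, projection near the initialization, and a regularity condition tying the behavior policy to greedy policies. The guarantee of~\cite{zhang} is local. Among results with feature learning, \cite{yamamoto} analyzes a double-loop mean-field Langevin critic, and~\cite{li} treats two-layer networks on a constructed family of MDPs. Settai, Kozuno and Ito~\cite{settai} prove last-iterate convergence of infinite-width population dynamics, including soft Q-learning. Their regularization must dominate the sensitivity to the target, and their limit is biased. Corollary~\ref{cor:global} concerns the sampled, unregularized algorithm, with hidden layers of any depth and finite width, and its limit is $Q^\star$.

Two ideas in the proof have clear predecessors. Brandfonbrener and Bruna~\cite{bb} used a parameter distance to compare a linear-plus-homogeneous model with its linear part, obtaining a $\liminf$ bound for expected on-policy TD. Step~3 starts from the same kind of identity. On-policy, stationarity absorbs the bootstrap term; the new point is that weighted descent absorbs it off-policy, and through the maximum over actions. Second, it is classical for integral equations that a coarse approximation of a compact operator makes a projection method stable and quasi-optimal~\cite{kress}. Proposition~\ref{prop:skip} uses that principle.

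The results have limits. They do not cover ReLU activations, replay buffers or adaptive optimizers. The constant $B$ can be very large in high dimension, and \eqref{eq:sigma} is conservative. Finally, \eqref{eq:main} improves when the hidden layers find good features, but we do not prove that they do. The accuracy guaranteed in advance by Corollary~\ref{cor:global} comes from $\phi$.

\section{A four-state example}\label{sec:example}

Condition \eqref{eq:cond} asks for $\varepsilon$ of order $1/H$ and $\tau$ of order $B^2H^2\Lambda$. An exactly solvable example shows that both are needed, up to constants and the factor $\Lambda$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\gamma\in[0.99,1)$, $D\ge2$, $B>0$ and $\tau_1=\frac{B^2}2\log\frac2{1-\gamma}$. There is a four-state, single-action MDP with $Q^\star=0$, and an i.i.d.\ sampling law satisfying Assumption~\ref{as:data}, that admits two linear models as follows.
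\begin{enumerate}
\item[(i)] The first satisfies Assumption~\ref{as:coarse} with $(B,0)$ and is unstable whenever $\tau_1\le\tau\le B^2H^2/200$.
\item[(ii)] The second satisfies it with $(B,8/H)$ and is unstable whenever $\tau\ge\tau_1$.
\end{enumerate}
Here unstable means that, for any constant $\alpha=\tau/K\le B^2/2$, the norm $\|\E Q_{\theta_t}\|_*$ grows geometrically from some $\theta_0$.
\end{proposition}

\begin{proof}
The states are $(i,j)\in\{-1,1\}\times\{0,1\}$. Rewards are zero, and $(i,j)$ moves to $(-i,1)$. Under $\mu$, the sign $i$ is uniform and, independently, $j=1$ with probability $q=D^{-2}$. The only other law in $\mathcal D$ is the uniform law $\nu$ on $\{j=1\}$, and $\nu\le D^2\mu$.

Let $z(j)=(j-q)/\sqrt{q(1-q)}$, and choose the acute angle $\beta$ with $\sin\beta=8/H\le0.04$. The functions
\[
 f_1=\cos\beta+z\sin\beta,\qquad f_2=-\sin\beta+z\cos\beta
\]
are orthonormal, and $1=f_1\cos\beta-f_2\sin\beta$. Use the four features $\sqrt{2\lambda_l}\,\mathbf 1\{i=\pm1\}f_l(j)$, $l=1,2$, whose covariance is diagonal with entries $\lambda_l$. Set $\lambda_1=2/B^2$. Set $\lambda_2=2\sin^2\beta/B^2$ in the first model and $\lambda_2=0$ in the second.

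We have $Pv(i,j)=v(-i,1)$. The first model represents this function exactly, with
\[
 \|d\|^2=\|v\|_\nu^2\Bigl(\frac{\cos^2\beta}{\lambda_1}+\frac{\sin^2\beta}{\lambda_2}\Bigr)\le B^2\|v\|_*^2 .
\]
The second omits the $f_2$ component, whose $L^2(\mu)$ norm is $\|v\|_\nu\sin\beta$. This verifies Assumption~\ref{as:coarse} in both cases.

The updates are linear and the samples independent, so the mean follows the noiseless recursion. Suppose $\E Q_{\theta_t}(i,j)=i\,(u_1f_1(j)+u_2f_2(j))$. Put $y=u_1f_1(1)+u_2f_2(1)$ and $R_l=(1-\alpha\lambda_l)^K$. The mean target is $-\gamma iy$, so one period maps
\[
 u_1\mapsto R_1u_1-\gamma(1-R_1)\,y\cos\beta,\qquad
 u_2\mapsto R_2u_2+\gamma(1-R_2)\,y\sin\beta .
\]
Let $b=f_2(1)\sin\beta$, so that $f_1(1)\cos\beta=1+b$. Solving for an eigenvector with $y=1$ shows that $-\vartheta<0$ is an eigenvalue whenever
\[
 \chi(\vartheta):=\gamma\Bigl((1+b)\frac{1-R_1}{\vartheta+R_1}-b\,\frac{1-R_2}{\vartheta+R_2}\Bigr)=1 .
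\]
In the second model this eigenvector has $u_2=0$, so it is representable.

Since $z(1)=\sqrt{D^2-1}\ge\sqrt3D/2$, we have $b\ge6(1-\gamma)$. The bound $\tau\ge\tau_1$ gives $R_1\le(1-\gamma)/2$, and hence $(1-R_1)/(1+R_1)\ge\gamma$. In both cases $R_2\ge1-\tau\lambda_2\ge1/3$. Therefore
\[
 \chi(1)\ge\gamma^2+\gamma b\,(\gamma-\tfrac12)\ge\gamma^2+2.9(1-\gamma)>1 .
\]
As $\chi(\vartheta)\to0$ for $\vartheta\to\infty$, there is a root $\vartheta>1$. The corresponding eigenvector grows geometrically.
\end{proof}

Small steps do not remove this instability. As $K\to\infty$ at fixed $\tau$, the iterates converge in probability on each finite horizon to the recursion with $R_l=e^{-\tau\lambda_l}$, and the same estimates apply to it.

The example also shows that the density hypothesis of Corollary~\ref{cor:global} cannot simply be dropped. Take disjoint copies $m=1,2,\dots$ of the first model, with $B=2^m$, sampling weight $2^{-m}$, and features multiplied by $2^{m/2}$. The union is a deterministic MDP with coverage constant $D$ and complete features. Each copy keeps its mean recursion, and the intervals in (i) overlap. Every sufficiently large $\tau$ is therefore unstable.

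\section{Conclusion}

A target network stabilizes off-policy Q-learning with a smooth deep network as long as the network can coarsely represent the transition operator. When transitions have a square-integrable density, a skip connection to finitely many fixed features secures this for every architecture. A training time of order $B^2D^2/(1-\gamma)^2$ per target is then sufficient up to a logarithm, and is needed in the worst case. Beyond that threshold, the error is governed by how well the features represent $Q^\star$, even though no inner regression is solved.

\end{document}
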